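# The Exact Gain Threshold for Fixed-Time Second-Order Dynamics with Time-Varying Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Eberhard, Yu, and Li introduced two variants of a time-varying second-order dynamics and showed that they minimize a $C^2$ strongly convex function in fixed time, provided that a certain gain exceeds the Lipschitz constant $L$ of the gradient. We determine the exact threshold for this gain. For nonincreasing damping and under one integral condition, a lower bound $cL$ on the gain guarantees fixed-time convergence for all admissible coefficients if and only if $c>c_*$. For one variant, $c_*=0.3284\ldots$. For the other, with its parameter $\kappa\ge 1$, the constant $c_*$ solves an explicit scalar equation and is less than $0.43$. The threshold depends on neither the dimension nor the condition number. Convexity is not needed: we assume a locally Lipschitz gradient, the upper curvature bound $L$, and a gradient dominance inequality weaker than the Polyak–Łojasiewicz condition. We also prove uniqueness of solutions on the set where the vector field is not Lipschitz.

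**Keywords.** Absolute stability; Fixed-time convergence; Gradient dominance; Second-order dynamics; Time-varying systems.

## 1. Introduction

Many optimization methods are designed and analyzed through differential equations. The heavy ball method [15] and the continuous-time model of Nesterov's scheme [19] are the standard examples with momentum. Their trajectories generally approach a minimizer only asymptotically. Non-Lipschitz feedback can bring a system to rest in finite time [3]. If the feedback also grows fast enough at infinity, the arrival time is bounded independently of the initial state, which is called fixed-time stability [16].

For first-order dynamics, finite-time gradient flows were studied in [5] and, under gradient dominance, in [17]. Fixed-time convergence under the Polyak–Łojasiewicz (PL) condition was proved in [6] for constant coefficients and in [13] for time-varying ones.

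For second-order dynamics, autonomous fixed-time flows were proposed in [4] for strongly convex functions and in [2] for PL functions with a unique minimizer. The heavy ball equation has exponential rates under the PL condition [1], and [14] gives conditions under which rescaling an exponentially stable autonomous system makes it fixed-time stable. Finite-time inertial dynamics were developed further in [18, 21], and fixed-time systems for inverse quasi-variational inequalities in [20]. These works give sufficient conditions for convergence. To our knowledge, none identifies how small a gain may be when it varies freely in time.

The closest work is that of Nguyen, Eberhard, Yu, and Li [12], who introduced the time-varying system (3.1) below, in two variants. Their main result [12, Theorem 3.1] concerns a twice differentiable $\mu$-strongly convex function with $L$-Lipschitz gradient. In the second variant it requires $\lambda(t)\alpha^2(t)>L$. In the first it requires a similar gain condition together with $\kappa>\sqrt{L/\mu}$.

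We keep the dynamics of [12] and improve that theorem in four respects.

1. In the gain condition, $L$ is replaced by $cL$ with any $c>c_*$. Here $c_*=0.3284\ldots$ in the second variant and $c_*<0.43$ in the first (Theorem 3.1). In both variants, convergence can fail at $c=c_*$, even for a one-dimensional quadratic (Theorem 3.2).
2. Strong convexity, second derivatives, and the global Lipschitz condition are replaced by a gradient dominance inequality, a locally Lipschitz gradient, and an upper curvature bound. Nonconvex functions, nonisolated minimizers, and some degenerate minima are allowed. The result fails at both endpoints of our range of dominance exponents.
3. The condition $\kappa>\sqrt{L/\mu}$ is replaced by $\kappa\ge1$, and the integral conditions are replaced by a single weaker one. As in [12], the damping $\alpha$ is nonincreasing.
4. Uniqueness of solutions is proved for both variants. In the first variant the vector field is not Lipschitz near the set $\nabla f(x)=\alpha u$, so the argument through [12, Lemma 3.2] does not apply there.

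The threshold concerns guarantees that hold for all admissible coefficients. A particular schedule may converge with a smaller gain.

Our Lyapunov function is not quadratic in the momentum. It is built from a first integral of a worst-case planar motion, an idea from the theory of planar switched systems; see Holcman and Margaliot [9]. The new step is a reduction of the nonlinear problem in $\mathbb R^d$ to this planar motion. The trajectory always turns toward the negative gradient, and turning can only increase its slope of descent. To make the Lyapunov function strict, we add a gradient–momentum cross term, as Haraux and Jendoubi did in [8].

Section 2 contains the uniqueness criterion. Section 3 proves the convergence theorem and the optimality of the threshold. Section 4 gives examples on the scope and the limits of the other hypotheses.

## 2. Existence and Uniqueness of Solutions

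Fix $p\in(0,1)$ and put $\Phi(v)=\|v\|^{-p}v$, with $\Phi(0)=0$. We consider
$$
\begin{cases}\dot x=\mathscr G_1(t,x,u),\\ \dot u=\sigma(t)\,\Phi\big(Q(t,x)-u\big)+\mathscr G_2(t,x,u),\\ x(t_0)=x_0,\quad u(t_0)=u_0,\end{cases}\tag{2.1}
$$
where $t\ge t_0$ and $x,u\in\mathbb R^d$. Local Lipschitz constants are understood to be locally uniform in $t$.

The proof below uses the fact that the eigenvalues of $D\Phi$ are comparable to each other, although they are unbounded. This is a form of the $\delta$-monotonicity used for a different uniqueness problem in [10].

**Proposition 2.1.** *Let $\mathscr G_1,\mathscr G_2,Q$, and $\sigma\ge0$ be continuous. Suppose that $Q$ is locally Lipschitz in $x$, that $\mathscr G_1,\mathscr G_2$ are locally Lipschitz in $(x,u)$ outside a closed set $S_0\subseteq\mathbb R^d\times\mathbb R^d$, and that:*

*(1) every solution is bounded on bounded subintervals of its domain;*

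*(2) every solution that meets $S_0$ is constant from then on.*

*Then (2.1) has a unique solution on $[t_0,+\infty)$.*

*Proof.* By Peano's theorem, the continuation theorem [7, Chapter I], and (1), solutions exist and extend to $[t_0,+\infty)$. Suppose that two solutions $(x_i,u_i)$, $i=1,2$, differ, and let $[t_0,t_1]$ be the largest initial interval on which they agree. By (2), their common value at $t_1$ is outside $S_0$. Hence, for a short time after $t_1$, both stay in a region where $\mathscr G_1,\mathscr G_2,Q$ have a common Lipschitz constant $C>0$.

Write $\Delta x=x_1-x_2$, $\Delta u=u_1-u_2$, and $v_i=Q(t,x_i)-u_i$. For $v\ne0$, the matrix $D\Phi(v)$ is symmetric, with eigenvalues between $(1-p)\|v\|^{-p}$ and $\|v\|^{-p}$. If $v_1\ne v_2$, we may integrate it along the segment from $v_2$ to $v_1$, because $p<1$. This gives
$$\Phi(v_1)-\Phi(v_2)=J(v_1-v_2),\qquad (1-p)jI\preceq J\preceq jI$$
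for some $j>0$. Set $K=C/(1-p)$. Whenever $\|\Delta u\|\ge K\|\Delta x\|$, we obtain
$$
\langle\Delta u,\Phi(v_1)-\Phi(v_2)\rangle\le j\|\Delta u\|\big(C\|\Delta x\|-(1-p)\|\Delta u\|\big)\le0. \tag{2.2}
$$
If $v_1=v_2$, the left-hand side is zero.

Let $N=\max\{K^2\|\Delta x\|^2,\|\Delta u\|^2\}$. At almost every time, $\dot N$ equals the derivative of a term attaining the maximum. If the first term attains it, the Lipschitz bound on $\mathscr G_1$ gives $\dot N\le C'N$ for a constant $C'$. If the second does, the same inequality follows from (2.2) and the Lipschitz bound on $\mathscr G_2$. Since $N(t_1)=0$, Gronwall's inequality shows that the solutions agree beyond $t_1$, a contradiction. □

## 3. Second-Order Fixed-Time Dynamics with the Optimal Gain

To minimize a differentiable function $f:\mathbb R^d\to\mathbb R$, we use the dynamics of [12]:
$$
\begin{cases}\dot x=-\theta\,u,\\ \dot u=\big(\lambda(t)\,\omega-\ell(t)\big)\big(\nabla f(x)-\alpha(t)u\big),\\ x(t_0)=x_0,\quad u(t_0)=u_0.\end{cases}\tag{3.1}
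$$
The coefficients $\alpha,\beta_1,\beta_2,\gamma,\lambda>0$, $k\ge0$, and $\ell$ are continuous on $[t_0,+\infty)$. The exponents satisfy $0<p<1$ and $q<0$. We write
$$g=\nabla f(x),\qquad w=\alpha u,\qquad e=g-w,\qquad r=\|w\|,\qquad \rho=\max\{\|g\|,\kappa\|e\|\},$$
and note that $r,\|e\|\le(1+1/\kappa)\rho$. For $s>0$, let
$$\psi(t,s)=\beta_1(t)s^{-p}+\beta_2(t)s^{-q},$$
and let $\psi(t,0)=0$. Put $\Theta=\gamma\psi+k$. Then $\theta=\Theta(t,\rho)$, and $\omega$ is chosen in one of two ways:

- **Variant I:** $\omega=\psi(t,\kappa\|e\|)$, with $\kappa\ge1$. We set $\Omega=\psi$.
- **Variant II:** $\omega=\theta$, with $\kappa>0$. We set $\Omega=\Theta$.

We use the following assumptions.

**(A1)** The infimum $f^*$ of $f$ is finite, $\nabla f$ is locally Lipschitz, and there is $L>0$ such that $\langle\nabla f(x)-\nabla f(y),x-y\rangle\le L\|x-y\|^2$ for all $x,y$.

**(A2)** There are $M>0$ and exponents $2-p<m_1\le2\le m_2<2-q$ such that, for all $x$,
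$$f(x)-f^*\le M\max\{\|\nabla f(x)\|^{m_1},\|\nabla f(x)\|^{m_2}\}.$$

**(A3)** The function $\alpha$ is nonincreasing and locally absolutely continuous, and $\int_{t_0}^{+\infty}\gamma\beta_1\alpha^{\varepsilon-1}\,dt=+\infty$ for some $\varepsilon>0$.

The PL condition is (A2) with $m_1=m_2=2$. For $c>0$, the *gain condition* is
$$
\alpha^2(t)\big(\lambda(t)\Omega(t,s)-\ell(t)\big)\ge cL\,\Theta(t,s)\qquad\text{for all }t\ge t_0,\ s>0. \tag{G$_c$}
$$
In Variant I it holds if $\lambda\alpha^2\ge cL\gamma$ and $\alpha^2\ell+cLk\le0$. In Variant II it holds if $\lambda\alpha^2\ge cL$ and $\ell\le0$.

We now define the threshold. For $z\le1$, put $\chi(z)=1$ in Variant II. In Variant I, put
$$\chi(z)=\begin{cases}1,& z\le \kappa/(1+\kappa),\\ \big(\kappa(1-z)/z\big)^{-q},&\kappa/(1+\kappa)\le z\le1.\end{cases}$$
For $c\in(0,1]$, let $\delta=\arcsin(\sqrt c/2)$ and
$$h_c(z)=c\,\chi(z)(1-z),\qquad D_c(z)=1-z\,h_c(z).$$
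The function $h_c$ is nonincreasing and is positive for $z<1$. Moreover, $D_c\ge3/4$. Define
$$
\Gamma_c(z)=\frac1{\sqrt c}\exp\Big(-\big(\tfrac\pi2-\delta\big)\tan\delta-\int_0^z\frac{h_c(\zeta)}{D_c(\zeta)}\,d\zeta\Big),\qquad R(c)=\Gamma_c(1). \tag{3.2}
$$
If $\chi=1$ between $0$ and $z$, differentiation confirms that
$$
\int_0^z\frac{h_c}{D_c}\,d\zeta=-\tfrac12\ln D_c(z)+\tan\delta\,\big(\delta+\arctan((2z-1)\tan\delta)\big). \tag{3.3}
$$
In particular, for $y\ge0$,
$$
\Gamma_c(-y)^2=\Big(y^2+y+\frac1c\Big)E(y),\qquad E(y)=\exp\Big(-2\tan\delta\,\arctan\frac{\cot\delta}{1+2y}\Big). \tag{3.4}
$$
Thus $\Gamma_c(z)/|z|\to1$ as $z\to-\infty$.

**Lemma 3.1.** *The function $R$ is continuous and strictly decreasing on $(0,1]$, and there is a unique $c_*\in(0,1)$ with $R(c_*)=1$. In Variant II, $c_*=4\sin^2\delta_*=0.3284\ldots$, where $\delta_*\in(0,\pi/6)$ solves*
$$2\sin\delta_*\,\exp\big((\tfrac\pi2+\delta_*)\tan\delta_*\big)=1.$$
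*In Variant I, $c_*$ depends only on $\kappa$ and $q$, and $0.328<c_*<0.43$.*

*Proof.* The quantity $(\frac\pi2-\delta)\tan\delta$ increases on $(0,\pi/6]$, and $h_c/D_c$ is continuous and nondecreasing in $c$. Hence $R$ is continuous and strictly decreasing. Since $0\le\chi\le1$, (3.3) gives
$$c^{-1/2}\exp\big(-(\tfrac\pi2+\delta)\tan\delta\big)\le R(c)\le c^{-1/2}\exp\big(-(\tfrac\pi2-\delta)\tan\delta\big),$$
with equality on the left in Variant II. Both bounds are decreasing in $c$. They equal $1$ at $c=0.3284\ldots$ and at $c=0.4254\ldots$, respectively. □

The next lemma provides the nonquadratic part of the Lyapunov function.

**Lemma 3.2.** *Let $c\in(c_*,1]$. There is a unique $z_0\in(0,1)$ with $\Gamma_c(z_0)=z_0$. Define $\varphi(z)=\frac12(\Gamma_c(z)^2-z^2)$ for $z\le z_0$, and $\varphi(z)=0$ for $z\ge z_0$. Then:*

*(1) $\varphi$ is Lipschitz and nonincreasing, $0\le\varphi\le1/(2c)$, and $z\varphi'(z)$ is bounded;*

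*(2) for $z<z_0$,*
$$z+\varphi'+h_c\,(2\varphi-z\varphi')=0\qquad\text{and}\qquad 2\varphi-z\varphi'\ge z_0^2 .$$

*Proof.* The function $\Gamma_c(z)-z$ is strictly decreasing. It is positive at $0$ and equals $R(c)-1<0$ at $1$, which gives $z_0$. For $z<z_0$, (3.2) yields
$$
\varphi'=-z-h_c\,\frac{\Gamma_c^2}{D_c},\qquad 2\varphi-z\varphi'=\frac{\Gamma_c^2}{D_c}. \tag{3.5}
$$
This proves the identity in (2).

On $[0,z_0]$ we have $D_c\le1$ and $\Gamma_c\ge z_0$. For $z=-y\le0$, (3.4) gives $\Gamma_c^2/D_c=E(y)/c$, which lies in $[\Gamma_c(0)^2,1/c]$ because $E$ is increasing. Hence $2\varphi-z\varphi'$ is bounded and is at least $z_0^2$.

By (3.5), $\varphi'\le0$ on $[0,z_0)$. For $y>0$,
$$\ln\frac{1+y}{y}=2\operatorname{artanh}\frac1{1+2y}\ \ge\ \frac2{1+2y}\ \ge\ 2\tan\delta\,\arctan\frac{\cot\delta}{1+2y},$$
and the outer expressions differ by $O(y^{-3})$ as $y\to+\infty$. Therefore
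$$E(y)\ge\frac y{1+y}\qquad\text{and}\qquad E(y)=\frac y{1+y}\big(1+O(y^{-3})\big).$$
The inequality gives $\varphi'(-y)=y-(1+y)E(y)\le0$. The expansion and (3.4) give $\varphi(-y)\to1/(2c)$. Thus $\varphi$ is nonincreasing and $0\le\varphi\le1/(2c)$.

Since $\varphi$ and $2\varphi-z\varphi'$ are bounded, so is $z\varphi'$. Finally, $\varphi'$ extends continuously to $(-\infty,z_0]$, so it is bounded too. □

Along a solution of (3.1), set
$$A=\frac{L\theta}{\alpha},\qquad b=-\frac{\dot\alpha}{\alpha},\qquad a=\begin{cases}\alpha^2(\lambda\omega-\ell)/(L\theta),&e\ne0,\\ c,&e=0,\end{cases}$$
where $c$ is the constant in (G$_c$). Under (A3) we have $b\ge0$ and, almost everywhere,
$$
\dot x=-\frac AL\,w,\qquad \dot w=A\,a\,e-b\,w. \tag{3.6}
$$
When $w\neq0$, put $z=\langle g,w\rangle/r^2$. Then $s=zr$ is the slope of descent of $f$ in the direction of motion. The following lemma reduces the problem to the two scalars $r$ and $s$.

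**Lemma 3.3.** *Suppose that (A1), (A3), and (G$_c$) hold. Along every solution of (3.1):*

*(1) $a\ge0$ and $a\|e\|^2\ge2^qc\,(\|e\|^2-r^2)$, and $a\ge c\chi(z)$ whenever $w\ne0$ and $z\le1$;*

*(2) $\langle\dot g,w\rangle\ge-Ar^2$ almost everywhere;*

*(3) at almost every time with $w\ne0$,*
$$\dot r=-\big(Aa(1-z)+b\big)r\qquad\text{and}\qquad \dot s\ge-Ar .$$

*Proof.* When $w\ne0$, write $g=zw+n$ with $n\perp w$.

(1): In Variant II, or when $e=0$, we have $a\ge c$, and the claims follow. In Variant I with $e\ne0$, let $\xi=\kappa\|e\|/\rho\in(0,1]$. Termwise comparison gives $\Theta(t,\xi\rho)\ge\xi^{-q}\Theta(t,\rho)$. Hence (G$_c$) implies
$$a\ge c\,\xi^{-q}>0 .$$
If $\|e\|\ge r$, then $\|g\|\le2\|e\|$, so $\xi\ge1/2$ and $a\ge2^qc$. This proves the second claim, which is trivial when $\|e\|<r$.

Now let $w\neq0$ and $z\le1$. The number $\xi_0=\chi(z)^{-1/q}$ satisfies $\xi_0\le1\le\kappa$ and $\xi_0|z|\le\kappa(1-z)$. Consequently,
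$$\xi_0^2\|g\|^2=\xi_0^2\big(z^2r^2+\|n\|^2\big)\le\kappa^2\big((1-z)^2r^2+\|n\|^2\big)=\kappa^2\|e\|^2 .$$
Thus $\xi\ge\xi_0$, and $a\ge c\chi(z)$.

(2): The function $t\mapsto g(t)$ is locally Lipschitz. Difference quotients in (A1) give $\langle\dot g,\dot x\rangle\le L\|\dot x\|^2$ almost everywhere. The claim follows from (3.6), since $A>0$ when $w\ne0$.

(3): The component of $\dot w$ along $w$ gives the formula for $\dot r$. The orthogonal component gives $\frac d{dt}(w/r)=Aa\,n/r$. Since $s=\langle g,w/r\rangle$, parts (1) and (2) yield
$$\dot s=\frac{\langle\dot g,w\rangle}{r}+\frac{Aa\|n\|^2}{r}\ge-Ar. \qquad\square$$

We can now construct a strict Lyapunov function for every gain above the threshold.

**Lemma 3.4.** *Suppose that (A1), (A3), and (G$_c$) hold with $c>c_*$, and put $F=L(f(x)-f^*)$. There are a locally Lipschitz function $V$ of $(x,w)$ and constants $C_1,C_2,C_3>0$, depending only on $c,\kappa,q,\varepsilon$ and the variant, such that*
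$$
C_1\rho^2\le V\le F+C_2\rho^2 \tag{3.7}
$$
*and, almost everywhere along every solution of (3.1),*
$$
\dot V\le-C_3A\rho^2+\varepsilon bV. \tag{3.8}
$$

*Proof.* Apply Lemma 3.2 with $c_0=\frac12(c_*+\min\{c,1\})$ in place of $c$, and write $h=h_{c_0}$. Define
$$W=r^2\varphi(z)\quad\text{if }w\ne0,\qquad W=0\quad\text{if }w=0.$$
Since $c_0>1/4$, we have $0\le W\le2r^2$. For $w\ne0$ and $z\neq z_0$, the gradients of $W$ in $g$ and in $w$ are $\varphi'w$ and $2\varphi w+\varphi'(g-2zw)$. By Lemma 3.2(1), they are bounded on bounded sets. Hence $W$ is locally Lipschitz in $(g,w)$, and it is locally absolutely continuous along solutions.

We first show that, almost everywhere,
$$
\dot F+\dot W\le-\varepsilon_0Ar^2,\qquad\text{where }\ \varepsilon_0=\min\big\{z_0,\ (c/c_0-1)\,h(z_0)\,z_0^2\big\}>0. \tag{3.9}
$$
By (3.6), $\dot F=-A\langle g,w\rangle$. There are two cases.

*Case 1: $w=0$ or $z\ge z_0$.* Here $W$ takes its minimum value $0$, so $\dot W=0$ whenever the derivative exists. Also $\dot F\le-z_0Ar^2$, and (3.9) follows.

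*Case 2: $w\ne0$ and $z<z_0$.* Since $W=r^2\varphi(s/r)$,
$$\dot W=(2\varphi-z\varphi')\,r\dot r+\varphi'\,r\dot s .$$
Lemma 3.3 gives $\dot r\le-(c/c_0)A\,h(z)\,r$ and $\dot s\ge-Ar$. Using the signs and the identity in Lemma 3.2, we obtain
$$
\begin{aligned}
\dot F+\dot W&\le-Ar^2\Big(z+\varphi'+\frac c{c_0}\,h\,(2\varphi-z\varphi')\Big)\\
&=-Ar^2\Big(\frac c{c_0}-1\Big)h\,(2\varphi-z\varphi')\ \le\ -\varepsilon_0Ar^2 .
\end{aligned}
$$
This proves (3.9).

By (A1), $f^*\le f(x-g/L)\le f(x)-\|g\|^2/(2L)$, so $\|g\|^2\le2F$. Consider the cross term
$$P=\tfrac12r^2-\langle g,w\rangle=\tfrac12\big(\|e\|^2-\|g\|^2\big),$$
and put $a_1=2^qc$. We have $\langle e,w\rangle\le\|g\|^2/4\le F/2$. Hence (3.6) and Lemma 3.3 give
$$
\begin{aligned}
\dot P&=-\langle\dot g,w\rangle-Aa\|e\|^2+b\langle e,w\rangle\\
&\le(1+a_1)Ar^2-a_1A\|e\|^2+\tfrac12bF .
\end{aligned}\tag{3.10}
$$
Now set
$$\eta=\min\Big\{\frac12,\ \varepsilon,\ \frac{\varepsilon_0}{1+2a_1}\Big\},\qquad V=F+W+\eta P .$$
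Then
$$\tfrac14\|g\|^2+\tfrac\eta2\|e\|^2\le\tfrac12F+\tfrac\eta2\|e\|^2\le V\le F+2r^2+\tfrac14\|e\|^2,$$
which implies (3.7). From (3.9), (3.10), and $F\le2V$, we get
$$\dot V\le-\eta a_1A\,(r^2+\|e\|^2)+\varepsilon bV .$$
Since $\rho^2\le(2+\kappa^2)(r^2+\|e\|^2)$, (3.8) follows. □

**Theorem 3.1** (Fixed-time convergence above the threshold)**.** *Consider Variant I with $\kappa\ge1$ or Variant II with $\kappa>0$. Suppose that (A1)–(A3) hold and that (G$_c$) holds for some $c>c_*$. Then:*

*(1) for every $(x_0,u_0)$, system (3.1) has a unique solution on $[t_0,+\infty)$;*

*(2) there is $T<+\infty$, independent of $(x_0,u_0)$, such that $u(t)=0$ and $x(t)=x(T)\in\operatorname{argmin}f$ for all $t\ge T$;*

*(3) for every minimizer $x^*$, the equilibrium $(x^*,0)$ is Lyapunov stable.*

*More precisely, put*
$$\nu_1=1-\frac{2-p}{m_1},\qquad \nu_2=\frac{2-q}{m_2}-1,\qquad H_i(t)=\frac{C_3L}{LM+C_2}\,\frac{\gamma(t)\beta_i(t)}{\alpha(t)}\Big(\frac{\alpha(t)}{\alpha(t_0)}\Big)^{\varepsilon},$$
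*with $C_2,C_3$ from Lemma 3.4. Then (2) holds whenever $t_0<t_1<T$ and*
$$
\int_{t_1}^TH_1\,dt\ \ge\ \frac1{\nu_1}+\bar U-1,\qquad\text{where }\ \bar U=\max\Big\{1,\Big(\nu_2\int_{t_0}^{t_1}H_2\,dt\Big)^{-1/\nu_2}\Big\}. \tag{3.11}
$$

*Proof.* Along any solution, set
$$U=\Big(\frac{\alpha}{\alpha(t_0)}\Big)^\varepsilon\frac{V}{LM+C_2}.$$
By (A2), (3.7), and (3.8),
$$
U\le\max\{\rho^{m_1},\rho^{m_2}\},\qquad \dot U\le-H_1\rho^{2-p}-H_2\rho^{2-q}\quad\text{a.e.} \tag{3.12}
$$
In particular, $U$ is nonincreasing.

(1): System (3.1) has the form (2.1) with $Q=\nabla f(x)/\alpha$ and $\mathscr G_1=-\theta u$. In Variant I,
$$\sigma=\lambda\beta_1\kappa^{-p}\alpha^{1-p},\qquad \mathscr G_2=\lambda\beta_2\kappa^{-q}\|e\|^{-q}e-\ell e .$$
In Variant II, $\sigma=0$ and $\mathscr G_2=(\lambda\theta-\ell)e$.

Let $S_0=\{(x,0):\nabla f(x)=0\}$, which is the set where $\rho=0$. Outside $S_0$, both $\mathscr G_1$ and $\mathscr G_2$ are locally Lipschitz. They are continuous at points of $S_0$, because $r,\|e\|\le(1+1/\kappa)\rho$ and
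$$
\theta\rho=\gamma\beta_1\rho^{1-p}+\gamma\beta_2\rho^{1-q}+k\rho. \tag{3.13}
$$

On a bounded time interval, the monotonicity of $U$ and (3.7) bound $\rho$. Hence $u$ is bounded, $\dot x$ is bounded by (3.13), and so $x$ is bounded. If a solution meets $S_0$, then $U=0$ at that time by (3.12). It follows that $U$, $\rho$, $u$, and $\dot x$ vanish from then on. Proposition 2.1 now applies.

(2): By (A2), $\nu_1\in(0,1)$ and $\nu_2>0$. By (A3), $\int_{t_1}^{+\infty}H_1\,dt=+\infty$. So for every $t_1>t_0$, some finite $T$ satisfies (3.11).

By (3.12), $\rho\ge U^{1/m_2}\ge1$ when $U\ge1$, and $\rho\ge U^{1/m_1}$ when $U\le1$. Therefore, almost everywhere,
$$\dot U\le-H_2U^{1+\nu_2}\ \text{ if }U\ge1,\qquad\text{and}\qquad \dot U\le-H_1\min\{1,U^{1-\nu_1}\}.$$
Integrating the first inequality gives $U(t_1)\le\bar U$ for every initial value.

By the second inequality, $U\le1$ once the integral of $H_1$ from $t_1$ reaches $\bar U-1$, and $U=0$ once this integral has grown by a further $1/\nu_1$. Thus $U(T)=0$. By (3.7), the solution is in $S_0$ at time $T$, and it is constant afterwards. By (A2), $f(x(T))=f^*$.

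(3): If $(x_0,u_0)\to(x^*,0)$, then $U(t_0)\to0$. By (3.7) and (3.13), $\rho$, $u$, and $\dot x$ tend to zero uniformly on $[t_0,T]$. Solutions are constant after $T$, so stability follows. □

**Remark 3.1** (Comparison with the earlier theorem)**.** Theorem 3.1 contains [12, Theorem 3.1]. The objectives treated there satisfy (A1) and (A2) with $m_1=m_2=2$. The integral condition on $\beta_1$ in [12] is (A3) with $\varepsilon=p/2$, and the other integral conditions in [12] are not needed.

Case (2) of that theorem assumes $\lambda\alpha^2>L$ and $\ell\le0$, which gives (G$_1$). Case (1) assumes $\kappa>\sqrt{L/\mu}\ge1$ and
$$\kappa^{-p}v_1\beta_1>v_2,\qquad\kappa^{-q}v_1\beta_2>v_2,\qquad\text{where }\ v_1=\lambda\alpha^2-L\gamma,\quad v_2=\alpha^2\ell_++Lk .$$
Then $v_1\psi(t,\kappa s)\ge v_2(s^{-p}+s^{-q})\ge v_2$ for all $s>0$, which again gives (G$_1$).

The statement in [12] prints $-Lk$ in $v_2$, but its proof and [12, Remark 3.1] use $+Lk$. The plus sign is needed. Otherwise large constants $\ell$ and $k$ would be admitted, and a point $(x,0)$ with $\lambda\psi(t,\kappa\|\nabla f(x)\|)\equiv\ell$ would be a nonoptimal equilibrium.

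We turn to the optimality of $c_*$. The unfavorable schedule uses a large gain while the trajectory picks up speed, and the smallest permitted gain while it brakes. For $N,\beta\ge0$, consider on $\mathbb R^2\setminus\{0\}$ the system
$$
g'=-w,\qquad w'=\Lambda_N\,\Xi_\beta\,e,\qquad\text{where }\ \Lambda_N=c+N\max\{we,0\}. \tag{3.14}
$$
Here $e=g-w$, and the prime denotes the derivative in a time variable $\tau$. Let $\psi_\beta(s)=\beta s^{-p}+s^{-q}$, with $\psi_\beta(0)=0$. We take $\Xi_\beta=\psi_\beta(\kappa|e|)/\psi_\beta(\rho)$ in Variant I and $\Xi_\beta=1$ in Variant II.

Where $gw\le0$, we have $\Lambda_N=c$ and $\Xi_\beta=1$. In that region (3.14) is the linear oscillator
$$
g''+cg'+cg=0. \tag{3.15}
$$

**Lemma 3.5.** *Let $c\in(0,1]$, $X>0$, and $\eta>0$. There are $N\ge0$, $\beta\in(0,1]$, and a solution of (3.14) that goes in finite time from $(X,0)$, through the half-plane $w>0$, to a point $(-\tilde X,0)$ with $\tilde X>0$ and $|\tilde X-R(c)X|\le\eta X$.*

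*Proof.* First let $\beta=0$, so that the vector field is locally Lipschitz. Start at $(X,0)$. While $e>0$, the variable $w$ increases, $g$ decreases, and $e'\le-w$. Hence the solution reaches the diagonal in finite time, at a point $(Y_N,Y_N)$ with $0<Y_N\le X$.

We claim that $Y_N\to X$ as $N\to+\infty$. Fix $\zeta\in(0,1)$, and let $\tau_N$ be the time at which $e=\zeta X$. Before that time $\Xi_0\ge\zeta^{-q}$, so $w'\ge(c+N\zeta Xw)\zeta^{1-q}X$. Therefore
$$\tau_N\le\int_0^X\frac{dv}{(c+N\zeta Xv)\,\zeta^{1-q}X}\longrightarrow0 .$$
Moreover, $Y_N\ge w(\tau_N)=g(\tau_N)-\zeta X\ge(1-\tau_N-\zeta)X$. Since $\zeta$ is arbitrary, the claim follows.

After the diagonal is reached, $z=g/w\le1$, $\Lambda_N=c$, and $\Xi_0=\chi(z)$. Thus
$$w'=-h_c(z)\,w,\qquad z'=-D_c(z)\le-\tfrac34 .$$
By (3.2), $w\,\Gamma_c(z)$ is constant, and its value is $R(c)Y_N$. The solution reaches $g=0$ in finite time and then follows (3.15). This oscillator is underdamped, so $w$ returns to zero in finite time, with $g<0$ and $w'=cg<0$. As this happens, $z\to-\infty$. By (3.4), the final value of $|g|$ is
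$$\lim w|z|=\lim w\,\Gamma_c(z)=R(c)Y_N .$$

Fix $N$ with $R(c)(X-Y_N)\le\eta X/2$. As $\beta\downarrow0$, the continuous vector field in (3.14) converges to the one for $\beta=0$, uniformly on compact subsets of $\mathbb R^2\setminus\{0\}$. By Peano's theorem and Gronwall's inequality, solutions from $(X,0)$ exist on a slightly longer time interval and converge in $C^1$ to the solution above. That solution leaves the axis $w=0$ transversally and returns to it transversally. Hence the first return points converge, and a small $\beta>0$ suffices. □

**Theorem 3.2** (Failure at the threshold)**.** *Fix either variant and any admissible $d,L,\kappa,p,q$. Let $f(x)=\frac L2\|x\|^2$, $\alpha=\gamma=\beta_2=1$, and $k=\ell=0$. There are continuous functions $\lambda\ge c_*L$ and $0<\beta_1\le1$, with $\int_{t_0}^{+\infty}\beta_1\,dt=+\infty$, such that (3.1) has a solution on $[t_0,+\infty)$ for which $x(t)$ does not converge.*

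*Consequently, (A1)–(A3) and (G$_c$) imply fixed-time convergence if and only if $c>c_*$. The same is true if the objective is required to be $C^2$ and $\mu$-strongly convex with $L$-Lipschitz gradient, for any given $\mu\in(0,L]$.*

*Proof.* Lines through the origin are invariant, so we may take $d=1$. Let $c=c_*$, so that $R(c)=1$. System (3.14) is invariant under $(g,w)\mapsto(-g,-w)$.

Starting from $X_0=1$, apply Lemma 3.5 successively with $\eta=2^{-n-2}$, for $n=0,1,\dots$. We obtain parameters $(N_n,\beta^{(n)})$ and arcs from $((-1)^nX_n,0)$ to $((-1)^{n+1}X_{n+1},0)$, where $\frac12\le X_n\le2$ for all $n$. Join the arcs into one curve $(g(\tau),w(\tau))$. The curve is $C^1$, and $\Lambda(\tau)=\Lambda_{N_n}(g,w)$ is continuous along it, because $\Lambda_N=c$ and $\Xi_\beta=1$ at the junctions.

Call the final part of each arc, from $g=0$ to $w=0$, its uphill part. It solves (3.15). Hence all uphill parts have the same duration, and they are multiples of one fixed arc by the factors $\pm X_{n+1}$. In particular, $\tau$ ranges over $[0,+\infty)$.

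Choose a continuous function $B(\tau)\in(0,1]$ that equals $\beta^{(n)}$ on the $n$th arc before its uphill part, and equals $1$ on the middle third of every uphill part. On uphill parts $\Xi_\beta$ does not depend on $\beta$. Therefore
$$g'=-w,\qquad w'=\Lambda(\tau)\,\Xi_{B(\tau)}\,e\qquad\text{for all }\tau\ge0 .$$
Define
$$t=t_0+\int_0^\tau\frac{d\tilde\tau}{L\,\psi_{B(\tilde\tau)}(\rho(\tilde\tau))},\qquad\beta_1(t)=B(\tau),\qquad\lambda(t)=L\Lambda(\tau),\qquad x=\frac gL,\qquad u=w .$$
Then $d\tau/dt=L\theta$, and $(x,u)$ solves (3.1).

On the middle thirds, $B=1$ and $\rho$ stays in a fixed compact subset of $(0,+\infty)$. Each middle third therefore adds at least a fixed positive amount to both $t$ and $\int\beta_1\,dt$. So the solution is defined for all $t\ge t_0$, and $\int_{t_0}^{+\infty}\beta_1\,dt=+\infty$. Finally, $x$ takes the values $(-1)^nX_n/L$ at times tending to infinity, so it does not converge.

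This example satisfies (A1)–(A3) and (G$_c$) for every $c\le c_*$, and its objective is $\mu$-strongly convex for every $\mu\le L$. The remaining statements follow from Theorem 3.1. □

**Remark 3.2** (Periodic coefficients)**.** In Variant II with $0<c<c_*$, convergence can fail with a periodic $\lambda\ge cL$ and all other coefficients constant. The return amplitude $\tilde X$ in the proof of Lemma 3.5 is continuous in $N$, by transversality. For $N=0$ it is less than $X$, because $g^2+w^2/c$ decreases. As $N\to+\infty$, it tends to $R(c)X>X$. Some $N$ therefore gives $\tilde X=X$, and by symmetry a periodic orbit. The time change above, with $B=1$, turns this orbit into a nonconstant periodic solution of (3.1).

## 4. Examples

The first example lists problems and coefficients that Theorem 3.1 covers and [12] does not. The other two show that the strict inequalities in (A2) and (A3) are needed.

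**Example 4.1** (Objectives that are not strongly convex)**.** In Variant II, take $t_0>0$, $\ell\le0$, and
$$\alpha(t)=\frac{\alpha_0}t,\qquad\lambda(t)=\frac{L\,t^2}{3\alpha_0^2},\qquad\gamma(t)\beta_1(t)=t^{-j}\quad\text{with }j<2 .$$
Let $\beta_2>0$ and $k\ge0$ be arbitrary continuous functions. Then (A3) holds with $\varepsilon=2-j$, and (G$_c$) holds with $c=1/3>c_*$. Theorem 3.1 gives fixed-time convergence for each of the following objectives.

1. Least squares, $f(x)=\frac12\|Bx-y\|^2$, with a nonzero matrix $B$ of any rank and $L=\|B\|^2$. No ridge term is needed.
2. The nonconvex PL function $f(x)=x^2+3\sin^2x$ from [11], with $L=8$.
3. The function $f(x)=x^4/(1+x^2)$, with $L=5/2$, provided that $p>2/3$. It does not satisfy the PL condition, but it satisfies (A2) with $m_1=4/3$ and $m_2=2$.

**Example 4.2** (The exponents in (A2))**.** We use an invariant cone, as in the boundary example of [18]. Let $d=1$ and $n>0$, and let $f$ be even with $f'(x)=\min\{x,x^n\}$ for $x\ge0$. Then (A1) holds with $L=\max\{1,n\}$. In either variant, take $\alpha=\gamma=\beta_1=\beta_2=\kappa=1$, $k=\ell=0$, and a constant $\lambda\ge4L$. Start from $x_0>0$ and $u_0=0$.

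As long as $x>0$, we have $0\le u\le2g$. Indeed, $\dot u>0$ where $u<0$. Where $u>2g$, we have $\omega=\theta$ and, almost everywhere,
$$\tfrac d{dt}(u-2g)\le\theta\big(-\lambda(u-g)+2Lu\big)\le0 .$$
It follows that $\rho=g$ and $0\ge\dot x\ge-2(g^{1-p}+g^{1-q})$.

If $n=1/(1-p)$, the inequality in (A2) holds with $m_1=2-p$ and $m_2=2$. For $x\le1$ we get $\dot x\ge-4x$, so the minimizer is never reached.

If $n=1/(1-q)$, the inequality in (A2) holds with $m_1=2$ and $m_2=2-q$. For $x\ge1$ we get $\dot x\ge-4x$. Reaching $x=1$ then takes time at least $\frac14\ln x_0$, which is unbounded in $x_0$.

**Example 4.3** (The exponent in (A3))**.** One cannot take $\varepsilon=0$. Let $d=1$, $f(x)=x^2/2$, $t_0=0$, $\beta_1=\beta_2=\kappa=1$, $k=\ell=0$, and $\alpha=\gamma=\exp(-N\exp t)$. Take $\lambda=1/\alpha$ in Variant I and $\lambda=1/\alpha^2$ in Variant II. Then (G$_1$) holds and $\gamma\beta_1/\alpha=1$.

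On the box $|x-1|\le\frac12$, $|w|\le1$, (3.6) gives
$$|\dot x|\le C|w|,\qquad \tfrac d{dt}|w|\le C-N\exp(t)\,|w|\quad\text{a.e.},$$
with $C\ge1$ independent of $N$. Let $N>4C^2$ and start from $(1,0)$. While the solution is in the box, comparison gives $|w|\le2C\exp(-t)/N$, and hence $|x-1|\le2C^2/N<\frac12$. The solution therefore never leaves the box, and it does not approach the minimizer.

## 5. Conclusion

We found the exact gain threshold for the time-varying second-order dynamics of [12], for nonincreasing damping and with $\kappa\ge1$ in the first variant. Above the threshold, under (A1)–(A3), solutions are unique and reach a global minimizer in fixed time. At the threshold, convergence can fail on a one-dimensional quadratic. Strong convexity, and restriction to dimension one, therefore do not lower the required gain. The exact threshold for the first variant with $\kappa<1$, and its analogue for discretizations, are not settled here.

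## References

[1] V. Apidopoulos, N. Ginatta, S. Villa, Convergence rates for the heavy-ball continuous dynamics for non-convex optimization, under Polyak–Łojasiewicz condition, J. Global Optim. 84 (2022), 563–589.

[2] M. Baranwal, P. Budhraja, V. Raj, A. R. Hota, Generalized gradient flows with provable fixed-time convergence and fast evasion of non-degenerate saddle points, IEEE Trans. Automat. Control 69 (2024), 2281–2293.

[3] S. P. Bhat, D. S. Bernstein, Finite-time stability of continuous autonomous systems, SIAM J. Control Optim. 38 (2000), 751–766.

[4] P. Budhraja, M. Baranwal, K. Garg, A. Hota, Breaking the convergence barrier: Optimization via fixed-time convergent flows, Proc. AAAI Conf. Artif. Intell. 36 (2022), 6115–6122.

[5] J. Cortés, Finite-time convergent gradient flows with applications to network consensus, Automatica 42 (2006), 1993–2000.

[6] K. Garg, D. Panagou, Fixed-time stable gradient flows: Applications to continuous-time optimization, IEEE Trans. Automat. Control 66 (2021), 2002–2015.

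[7] J. K. Hale, Ordinary Differential Equations, second edition, Krieger, Malabar, 1980.

[8] A. Haraux, M. A. Jendoubi, Convergence of solutions of second-order gradient-like systems with analytic nonlinearities, J. Differential Equations 144 (1998), 313–320.

[9] D. Holcman, M. Margaliot, Stability analysis of second-order switched homogeneous systems, SIAM J. Control Optim. 41 (2003), 1609–1625.

[10] T. Iwaniec, L. V. Kovalev, J. Onninen, Dynamics of quasiconformal fields, arXiv:0811.4217, 2008.

[11] H. Karimi, J. Nutini, M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition, In: Machine Learning and Knowledge Discovery in Databases, pp. 795–811, Springer, 2016.

[12] L. T. Nguyen, A. Eberhard, X. Yu, C. Li, Accelerating continuous-time optimization with fixed-time time-varying second-order dynamics, J. Nonlinear Var. Anal. 10 (2026), 507–521.

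[13] L. T. Nguyen, X. Yu, A. Eberhard, C. Li, Fixed-time gradient dynamics with time-varying coefficients for continuous-time optimization, IEEE Trans. Automat. Control 68 (2023), 4383–4390.

[14] I. K. Ozaslan, M. R. Jovanović, From exponential to finite/fixed-time stability: Applications to optimization, arXiv:2409.11713, 2024.

[15] B. T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. 4 (1964), 1–17.

[16] A. Polyakov, Nonlinear feedback design for fixed-time stabilization of linear control systems, IEEE Trans. Automat. Control 57 (2012), 2106–2110.

[17] O. Romero, M. Benosman, Finite-time convergence in continuous-time optimization, In: Proceedings of the 37th International Conference on Machine Learning, pp. 8200–8209, PMLR, 2020.

[18] X. Shi, Finite-time stabilization of inertial optimization dynamics via nonlinear feedback, arXiv:2612.00819, 2026.

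[19] W. Su, S. Boyd, E. Candès, A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights, J. Mach. Learn. Res. 17 (2016), no. 153, 1–43.

[20] V. N. Tran, Second-order dynamical systems with fixed-time stability for inverse quasi-variational inequality problems, arXiv:2612.30359, 2026.

[21] Y. Zhou, M. Li, M. Nagahara, Finite-time optimization via scaled gradient-momentum flows, arXiv:2604.12751, 2026.
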